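# The Cost of Structural Constraints in Branch-and-Bound Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much branching is needed to learn an optimal Bayesian network when an expert supplies clauses over arcs. We consider n variables and N records, with n ≤ N and log N = n^{o(1)}, at most ⌈log N⌉ parents per node, and scores of O(log N) bits. The search may branch on arcs, parent sets, precedences and local scores, and its bound treats acyclicity exactly. For every finite language of clauses in which positive literals may be omitted, the smallest search tree has, in the worst case, one of four sizes: 1, N^{Θ(n)}, N^{Θ(n log log N)} or N^{Θ(n log n)}. A graphical test on the clauses tells which. In the last class, enumerating all combinations of parent sets is optimal among such searches, up to a constant in the exponent. The third class contains the prohibition of transitive triangles and is solved by a new branching strategy. The lower bounds need no complexity hypothesis, hold for MDL and AIC scores, and remain valid when the clauses enter the bound as linear inequalities.

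## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Score-based learning looks for the DAG that best fits a data set. For n variables, dynamic programming finds it in roughly 2^n steps once the local scores are known (Silander & Myllymäki, 2006). Expert knowledge about the parents of a single node adds nothing to this cost. Knowledge that ties several nodes together, such as "X₁ is a parent of X₂, or X₂ is a parent of X₃", breaks the recursion.

De Campos, Zeng and Ji (2009) proposed a branch-and-bound (B&B) search over arcs in order to accommodate such constraints. They store candidate parent sets, of size about log N at most, in a cache C(v) for each node v. Their bound on the number of steps is ∏|C(v)|, which can reach N^{Θ(n log n)}. Later work reduced the caches (de Campos et al., 2018), strengthened the relaxation by linear programming (Cussens et al., 2017), and treated further kinds of knowledge (Chen et al., 2016; Li & van Beek, 2018). Grüttemeier and Komusiewicz (2022) studied the parameterized complexity of global sparsity constraints. To our knowledge, it was not known for which clauses the product bound can be improved, or by how much.

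We answer this question, up to constants in the exponent, for the searches and languages defined in Sections 2 and 3. The answer depends on how the arcs of a clause fit together. Forbidding specified chains a→b→c can force N^{Θ(n log n)} cases, and so can forbidding specified forks b←a→c. Forbidding specified transitive triangles, each of which contains a chain and a fork, needs only N^{Θ(n log log N)}.

The closest classifications are those of Marx (2005) and Künnemann and Marx (2020) for Boolean constraints with few true variables. There a clause may be applied to arbitrary variables, so the distinction between chains and triangles does not arise. Bressan et al. (2023) relate the cost of counting a directed pattern in a given graph to reachability within the pattern. In our problem the graph itself has to be chosen.

Our lower bounds are unconditional, which matters now that a subexponential algorithm for 3-SAT has been reported (see Kundu et al., 2026). They concern search trees of the stated kind, and make no claim about arbitrary algorithms.

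## 2. Bayesian networks

A decomposable score has the form $s(\mathcal G)=\sum_v s_v(PA_v)$, where $PA_v$ is the parent set of v. For binary variables, MDL and AIC are given by

$$s_v(S)=LL_v(S)-W\cdot 2^{|S|},$$

where $LL_v(S)$ is the maximum log-likelihood of v given S. The weight W is (log N)/2 for MDL and 1 for AIC. Logarithms are binary.

Put k = ⌈log N⌉. We assume the following throughout.

- We have n ≤ N and k = n^{o(1)}, and n is sufficiently large.
- Each node v has a cache C(v) of permitted parent sets, each of size at most k. Thus |C(v)| ≤ n^k. Arbitrary constraints on the parents of one node are expressed by leaving sets out of its cache.
- Local scores are integers of absolute value N^{O(1)}. This covers MDL and AIC for variables with boundedly many states, scaled and rounded to O(log N) digits.

The limit k is the logarithmic bound of de Campos et al. (2009). We impose it explicitly, because constraints that demand arcs could otherwise force larger parent sets.

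An arc u→v has *tail* u and *head* v. A *sink* is a vertex without children. Every vertex counts as its own descendant.

## 3. Constraints

### 3.1. Rules and their shapes

A *shape* is a pair (H, Q) of disjoint sets of arcs on a finite vertex set. We call H the *premise* and the arcs of Q the *conclusions*. We regard H as a graph on the vertices that its arcs touch. We assume that H is acyclic and stays acyclic when any one conclusion is added. This loses nothing, since a cyclic premise never holds in a DAG and a conclusion that closes a cycle never helps.

A *rule* of this shape is obtained by mapping the vertices injectively to nodes and keeping any subset Q′ of the conclusions. It is the clause

$$\bigvee_{e\in H}\neg\, arc(e)\ \vee\ \bigvee_{e\in Q'} arc(e),$$

which we require to be nonempty. The rule arc(u,v) ∨ arc(v,u) is an *adjacency rule*.

A *language* is a fixed finite set of shapes, and h denotes the largest number of vertices in one of them. An *instance* consists of scored caches and a set of rules from the language. A DAG is *feasible* if its parent sets come from the caches and it satisfies every rule. We write OPT for the best feasible score, or −∞ if no DAG is feasible.

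Suppose that H has exactly one sink c. Let F be the graph on all vertices of the shape except c, whose arcs are those of H that do not enter c. The shape is *anchored* if

- (A1) every vertex with exactly one child in H has c as that child, and
- (A2) every conclusion either enters c or joins two vertices with a common descendant in F.

Each shape belongs to the first class of Table 1 whose test it passes. The class of a language is the highest class of its shapes.

*Table 1. The four classes and the sizes of their search trees.*

| class | test | examples | leaves |
|---|---|---|---|
| I | all arcs have the same head, or H is empty and Q is a pair of opposite arcs | required or forbidden arc; adjacency | 1 |
| II | H is empty | arc(a,b) ∨ arc(b,c) | N^{Θ(n)} |
| III | anchored | forbidden transitive triangle; forbidden diamond a→b→c, a→b′→c | N^{Θ(n log log N)} |
| IV | any other shape | forbidden chain or fork; arc(a,b) ⇒ arc(a,c); "if a→c←b, then a and b are adjacent" | N^{Θ(n log n)} |

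### 3.2. Searching with constraints

A *candidate* is a DAG built from the caches, together with a topological order. A *search tree* is a binary tree whose internal vertices ask questions of four kinds:

- *arc*: is u→v present?
- *family*: is S the parent set of v?
- *order*: does u precede v?
- *score*: is the local score of v at least τ?

The answers along a path form a *case*. An arc is *marked* in a case if it was the subject of an arc question, or if a family question about its head was answered positively. A rule is *local* in a case if all its unmarked arcs have the same head.

The *relaxation* of a case consists of the candidates that agree with its answers and satisfy all local rules and all adjacency rules. We use two bounds, both equal to −∞ when there is nothing to maximize over.

- The *basic bound* is the best score in the relaxation.
- The *LP bound* is the best expected score of a probability distribution on the relaxation under which every rule has at least one true literal in expectation.

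Dynamic programming over subsets computes the basic bound in time $2^n n^{O(k)}$. An adjacency rule fits into that recursion because it only requires the later node to take the earlier one as a parent. The LP bound is at least as tight. It includes the usual linear inequality of each rule and every valid inequality for acyclicity, in particular all cluster constraints.

A tree is *complete* if the bound at every leaf is at most OPT. So the search is granted an optimal incumbent from the start. The branching of de Campos et al. (2009) on a cycle is a sequence of arc questions, and branching on a family variable is a family question.

**Theorem 1** *Fix a language, and make the assumptions of Section 2. The number of leaves of a smallest complete tree, in the worst case over instances, is 1, N^{Θ(n)}, N^{Θ(n log log N)} or N^{Θ(n log n)}, according as the language has class I, II, III or IV. This holds for both bounds. The lower bounds are attained by feasible instances whose scores are the rounded MDL or AIC scores of N binary records.*

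The last three quantities equal $2^{\Theta(nk)}$, $2^{\Theta(nk\log k)}$ and $2^{\Theta(nk\log n)}$. Section 4 proves the upper bounds and Section 5 the lower bounds.

## 4. Constrained B&B algorithms

In a given case, the *list* $L_v$ consists of the sets in C(v) that

- agree with the marks on arcs into v and with the family and score answers about v,
- contain no node known to follow v, and
- satisfy, together with the marks, every rule whose unmarked arcs all enter v.

Lists only shrink along a path. We stop whenever a list becomes empty, since the relaxation is then empty too. Until then, the graph R of arcs marked present has in-degree at most k. Hence a path contains at most nk+1 positive answers to arc questions.

**Lemma 1** *With the basic bound, there is a complete tree with one leaf in class I, with $2^{O(nk)}$ leaves in class II, and with $2^{O(nk\log n)}$ leaves in any class.*

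**Proof.** In class I the relaxation at the root is exact. In any class, family questions can enumerate all combinations of parent sets.

For class II we use the standard bounded search for hitting sets. While some rule with empty premise has no arc marked present, ask about its unmarked arcs until one is present. If none is, the lists become empty. Each round takes at most h² questions, so the depth is at most h²(nk+1). At a leaf with nonempty lists, the marks satisfy all rules with empty premise. All other rules are local, so the relaxation is exact. □

For class III we aim to reach a case in which a random choice from the lists is feasible with positive probability. This will close the case while many parent sets are still undecided.

For a set S of nodes, let Anc(S) be the set of nodes from which S can be reached by at most h arcs of R. It includes S. Put

$$K=(k+1)^{h+1},\qquad \lambda=4k^3K,\qquad t=12kK(K+2\lambda).$$

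All three are $k^{O(1)}$, and |Anc(S)| ≤ K whenever |S| ≤ k. Let the sets $S_v$ be independent and uniform on the lists $L_v$. The *load* of a node b is

$$\mathrm{load}(b)=\sum_c \Pr\big(b\in \mathrm{Anc}(S_c)\big).$$

The algorithm first settles the rules with empty premise as in Lemma 1. It then determines the entire order and the local score of each node. This first phase has at most $2^{O(nk)}\cdot n!\cdot N^{O(n)}=2^{O(nk)}$ outcomes, because k ≥ log n. The second phase repeats the following steps while one of them applies.

1. If an unmarked arc has both ends in Anc({v}) for some v, ask about it.
2. If an unmarked arc u→v has $\Pr(u\in S_v)\ge 1/t$, ask about it.
3. If a node b has $|L_b|>1$ and load(b) > λ, determine its parent set by family questions.

**Lemma 2** *From each outcome of the first phase, the second phase produces $2^{O(nk\log k)}$ leaves.*

**Proof.** Fix a path. Let Anc\* denote Anc in the last case of the path whose lists are all nonempty. Since R only grows, Anc(S) ⊆ Anc\*(S) whenever a step is taken. So Step 1 is taken at most nK² times.

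A negative answer in Step 2 multiplies $|L_v|$ by at most 1−1/t. As $|L_v|\le n^k\le 2^{k^2}$, this happens at most tk²+1 times per node. Therefore Steps 1 and 2 ask at most $T=n\,k^{O(1)}$ questions, of which at most nk+1 are answered positively.

Step 3 needs more care, because load moves between nodes as the lists shrink. For a node c, let $L_c^j$ be its first list in this phase with size in $[2^j,2^{j+1})$, if there is one. At most 2k² values of j occur. Every later list with size in the same range consists of more than half of $L_c^j$. Thus, whenever a step is taken,

$$\mathrm{load}(b)\le 2\sum_c\sum_j\ \Pr_{S\in L_c^j}\big(b\in \mathrm{Anc}^*(S)\big).$$

The right side depends only on b and the path. Its sum over b is at most 4nk²K. So at most 4nk²K/λ = n/k nodes ever have load above λ. Step 3 treats each of them at most once, with at most n^k+1 outcomes.

A leaf is determined by the positions of the positive answers in Steps 1 and 2 and by the outcomes of Step 3. The number of leaves is therefore at most

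$$\Big(\frac{eT}{nk+1}\Big)^{nk+1}(n^k+1)^{n/k}=2^{O(nk\log k)}.\qquad\square$$

We use the local lemma (Erdős & Lovász, 1975) in the following standard form. Suppose finitely many events are determined by independent variables. Suppose also that, for each event, the events sharing a variable with it, itself included, have total probability at most 1/4. Then with positive probability none of them occurs.

**Lemma 3** *Let the language have class at most III. If all lists are nonempty and none of Steps 1–3 applies, then some feasible DAG agrees with all the answers.*

**Proof.** The random sets $S_v$ form a DAG 𝒢 that agrees with the answers. Call an arc of 𝒢 *fresh* if it is unmarked. By Step 2, any given arc is fresh with probability below 1/t. In particular, no fresh arc enters a node whose list has one member.

Take a node c, a set $S\in L_c$, and distinct nodes b ∈ Anc(S) and b′ ∈ Anc(S) ∪ {c}. Define the event

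$$E(c,S,b,b'):\quad S_c=S,\ \text{ and some fresh arc } a\to b \text{ has } a\in S_{b'}.$$

Since b precedes c, the set $S_b$ is independent of $(S_c,S_{b'})$. The event therefore has probability at most $\Pr(S_c=S)\cdot k/t$.

Discard events of probability zero and variables with only one value. For a remaining variable $S_v$, the events with c = v have total probability at most K²k/t. By Step 3, load(v) ≤ λ, so the other events involving v have total probability at most 2λKk/t. The sum is at most 1/12. Each event involves at most three variables, so the local lemma gives a 𝒢 in which no event occurs.

We show that this 𝒢 is feasible. Rules with empty premise are satisfied by the marks. Every other shape in the language is anchored, including those of class I. Consider a rule whose premise H is present in 𝒢, and identify its vertices with their nodes. Let c be its sink.

Suppose that H has a fresh arc a→b with b ≠ c, and choose one whose tail a is last in the order. Every child of a in H other than c has a path to c in H. By the choice of a, all arcs of that path except the last lie in R. Hence every such child lies in $\mathrm{Anc}(S_c)$. By (A1), a has a second child b′ in H. Then $E(c,S_c,b,b')$ occurs, a contradiction.

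So all arcs of H that do not enter c lie in R. By (A2), a conclusion that does not enter c has both ends in Anc({v}) for some v, and Step 1 has marked it. Thus all unmarked arcs of the rule enter c. Since $S_c\in L_c$, the rule holds. □

**Theorem 2** *For a language of class III, the algorithm builds a tree that is complete for the basic bound and has $2^{O(nk\log k)}$ leaves. An optimal feasible DAG, if one exists, can be found deterministically in time $2^{O(nk\log k)}$.*

**Proof.** Lemma 2 gives the size. At a leaf with nonempty lists, all candidates have the same score, and by Lemma 3 one of them is feasible. So the tree is complete, and OPT is the largest score of such a leaf. Each step takes time $n^{O(k)}$. To obtain a DAG, restrict the caches one at a time to a single entry that preserves OPT. This takes at most $n^{k+1}$ further runs. □

## 5. Hard instances

The hard instances encode the pigeonhole principle. Its hardness on expanders is due to Ben-Sasson and Wigderson (2001), and Lemma 4 is a version of the matching game of Ben-Sasson and Galesi (2003). Factorial lower bounds for tree-like proofs of the full principle go back to Iwama and Miyazaki (1999). Here we must fit Θ(nk) pigeons into n nodes using a given shape, and also withstand the LP bound.

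The shape determines how many holes a pigeon can be offered. Fix a shape and a sufficiently small constant ε > 0, and put κ = ⌊εk⌋. Let

$$D=28 \text{ in class II},\qquad D=\kappa \text{ in class III},\qquad D=\lfloor n^{1/3}\rfloor \text{ in class IV}.$$

Let m be the largest multiple of D not exceeding εκn.

### 5.1. Pigeons and holes

There is a constant ρ ∈ (0,1) and, for large m, a bipartite graph Λ₀ with m+1 *pigeons* and m *holes* that has the following properties. Its degrees are at most 5, and every set Z of at most r = ⌊ρm⌋ vertices on one side has at least 2|Z| neighbours.

To see this, take five random perfect matchings between two sets of size M = m+1. The probability that some s vertices on a given side have at most 3s neighbours is at most

$$\binom Ms\binom M{3s}\Big(\frac{3s}{M}\Big)^{5s}\le\Big(\frac{9e^4s}{M}\Big)^s.$$

For small ρ, the sum over both sides and over 1 ≤ s ≤ r is below 1. Deleting one vertex gives Λ₀.

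Split the holes into *blocks* of size D. Join each pigeon by a *link* to every hole of every block in which it has a Λ₀-neighbour. Each pigeon or hole then has between 2 and 5D links.

We next pack pigeons and holes into groups. Suppose that M objects fall into T types, and each conflicts with fewer than Δ others. Colour them greedily with Δ colours, refine by type, and cut each class into pieces of size at most κ. This gives at most M/κ + TΔ conflict-free groups, each of a single type. We apply this twice.

- Two blocks conflict if they are linked to a common pigeon. Pack the blocks into *bundles*, and give each block a *position* in {1,…,κ} within its bundle. For each j ≤ D, the j-th holes of the blocks of a bundle form a *hole group*. There are at most m/κ + 25D² hole groups.
- Two pigeons conflict if they are linked to a common bundle. The type of a pigeon is the set of positions of its blocks. This gives at most (m+1)/κ + 25κ⁶D *pigeon groups*.

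Both counts are at most εn + o(n). At most one link joins a given pigeon group to a given hole group. In particular, two links at the same hole have different pigeon groups.

A link ℓ receives five indices:

- γ(ℓ) is its pigeon group, and β(ℓ) is its hole group.
- x(ℓ) is a colour that differs between any two links sharing a pigeon group or a hole group.
- y(ℓ) is the position of its block, paired with the rank of ℓ among the links at its hole. It differs between links sharing a hole group.
- z(ℓ) is a colour that depends only on the hole of ℓ and differs between links sharing a pigeon group.

With greedy colouring, each of x, y and z takes O(κD²) = o(n) values.

### 5.2. Expressing the principle with one shape

Pigeons will *request* links, and each hole will *grant* exactly one of its links. We impose one of three families of conditions, where ℓ and ℓ′ range over distinct links at the same hole:

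- (R1) ℓ is not requested, or ℓ is granted.
- (R2) ℓ is not requested, or ℓ′ is not granted.
- (R3) ℓ is not requested, or ℓ′ is not requested.

Each family prevents two requests at one hole.

Nodes are pairs (u,i), where u is a vertex of the shape and i is an index. A rule is specified by indexing the vertices. A distinguished vertex c is always indexed by γ(ℓ), and the nodes (c,γ) are the *pigeon nodes*. Vertices not mentioned get the constant index 0, and conclusions not mentioned are omitted.

Each link has *request arcs*, present exactly when it is requested, and *grant arcs*, present exactly when it is granted. The heads of grant arcs are the *hole nodes*. All other arcs that occur in premises are *fixed*. There are five constructions.

**Class II.** Since the shape is not of class I, it has two conclusions that have different heads c and b and are not opposite to each other. Index b by β(ℓ) and all vertices other than b and c by x(ℓ). Keep these two conclusions. The one entering b gives the grant arc of ℓ. The one entering c gives its request arc, which in this construction alone is *absent* exactly when ℓ is requested. This yields (R1).

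**Class III.** Let c be the sink. If all arcs of H entered c, then (A2) would put the shape in class I. So H has another head. Let b be the last head other than c in a topological order; its only child is c. Index b by β(ℓ) and all vertices other than b and c by y(ℓ′). The arc b→c gives the request arc of ℓ, and the arcs of H into b give the grant arcs of ℓ′. This yields (R2).

The remaining arcs into a pigeon node are fixed. Its pigeons share a type, so these arcs involve at most 25D values of y. This is why we take D = κ in this class.

**Class IV, with two distinct sinks b and c in H.** Map b to the pigeon node of ℓ′, and index all vertices other than b and c by z(ℓ) = z(ℓ′). The request arcs of ℓ run from (u,z(ℓ)) to the pigeon node of ℓ, for every parent u of b or c in H. This yields (R3). There are no grant arcs, so grants are not recorded in the graph.

**Class IV, with one sink c, where (A1) fails.** Let a have the single child b ≠ c. Index a by x(ℓ′) and the descendants of b in F by β(ℓ). The arcs of H from these descendants into c give the request arcs of ℓ. There is at least one, because b reaches c. The arc a→b gives the grant arc of ℓ′. This yields (R2).

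**Class IV, with one sink c, where (A2) fails.** Keep an offending conclusion u→w. Let B be the set of descendants of w in F. Let A be the set of vertices of F with no descendant in B. Then u ∈ A or u = c. Index A by x(ℓ) and B by β(ℓ). The conclusion gives the grant arc of ℓ, and the arcs of H from A ∪ B into c give its request arcs. There is at least one request arc: the last vertex of H before c in a topological order is a parent of c and has no child in F, so it lies in A ∪ B. This yields (R1).

All five constructions have the following properties.

- (P1) Each request or grant arc belongs to one link only. This follows from the properties of the indices.
- (P2) All arcs respect one order of the nodes. Order them by a topological order of H together with the conclusions kept. In the third construction, put the pigeon nodes last.
- (P3) Each node has O(κ) fixed parents. Apart from the arcs into pigeon nodes in class III, the tail of a fixed arc has index 0 or the same index as its head.
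- (P4) Each rule has two literals, on arcs with different heads, that express the two halves of its condition. When the fixed arcs are present, the rule is equivalent to that condition. No rule is an adjacency rule.

A linear program could refute (R1) by counting, so we add one more layer. Let J = ⌈50/ρ⌉. Take one *copy* of the construction for each two-element subset of {1,…,2J}. The copies share their pigeon nodes and are otherwise disjoint.

Each pigeon chooses one link and one *number* i ∈ {1,…,2J}. It requests that link in exactly the copies whose subset contains i. In each copy, each hole grants one link. Any such choices, together with the fixed arcs, define a *regular* graph.

The cache of a node consists of its parent sets in regular graphs. Each pigeon node also gets one *escape* set. This is the set of tails of all its request arcs in class II, and the empty set otherwise.

For small ε, there are at most n nodes and all parent sets have size at most k/2. Add isolated nodes to reach n. The data consist of n identical binary columns, each with ⌊N/2⌋ ones.

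A nonempty parent set S then has score $-W2^{|S|}$, and the empty set has score below −N/2. The regular parent sets of a node all have the same size, so all regular graphs have the same score s\*. An escape set scores strictly less than a regular one, also after rounding. In class II it is larger, and otherwise it is empty while $W2^{k/2}=o(N)$.

The instance is feasible, since all rules hold when every pigeon node escapes. However, no regular graph is feasible. Two pigeons must choose the same hole, and some copy contains both their numbers. Hence **OPT < s\***.

### 5.3. The lower bound

Permute the holes within each block, independently and uniformly at random. Let Λ be the image of Λ₀. Its edges are links, and it has the same expansion as Λ₀.

Call a set Y of links *safe* if it is a matching in Λ and, for every set Z of at most r pigeons and holes, it extends to a matching in Λ that covers Z. Subsets of safe sets are safe.

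**Lemma 4** *The empty set is safe. If Y is safe and |Y| ≤ (r−1)/5, then any pigeon or hole v not covered by Y has a link ℓ such that Y ∪ {ℓ} is safe.*

**Proof.** In a bipartite graph, if a set on one side and a set on the other can each be covered by a matching, then one matching covers both (Mendelsohn & Dulmage, 1958).

Let Y′ be a matching in Λ that is not safe. Apply this fact and Hall's theorem to the vertices that Y′ leaves uncovered. We obtain a set Z of at most r uncovered vertices on one side with fewer than |Z| uncovered neighbours. No extension of Y′ covers Z. Expansion gives 2|Z| − |Y′| < |Z|, so |Z| < |Y′|. In particular, Y′ is not empty.

For each edge ℓ of Λ at v such that Y ∪ {ℓ} is a matching but is not safe, take such a set $Z_\ell$. These sets and v contain at most 5|Y|+1 ≤ r vertices, so some matching extending Y covers them all. Let ℓ be its edge at v. If Y ∪ {ℓ} were not safe, this matching would extend it and cover $Z_\ell$, which is impossible. □

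**Theorem 3** *For the instance of Section 5.2, every tree that is complete for the LP bound has at least $(D/(5e))^{\lfloor r/20\rfloor}$ leaves.*

**Proof.** Put q = ⌊r/20⌋. Given Λ, we walk down the tree. We maintain a safe set Y, initially empty, with a recorded number for each of its links.

- Suppose the question concerns a request or grant arc of a link ℓ. If Y ∪ {ℓ} is not safe, answer that ℓ is not requested or not granted. Otherwise, if ℓ is new, add it to Y and record a number from the subset of the copy containing the arc. Then answer as if ℓ were chosen with its recorded number and granted in every copy.
- Suppose it is a family question about a regular parent set of a pigeon or hole node. This set specifies a link for each member of the group, and for pigeons also a number. Answer yes if these links together with Y are safe and no recorded number is contradicted. In that event add the links to Y, recording for each new link the specified number, or 1 if none is specified. Otherwise answer no.
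- On every other question all regular graphs, with the order of (P2), agree. Give their answer.

The set Y consists exactly of the links that the answers declare requested or granted. So Y is determined by the leaf reached. We claim that |Y| ≥ q at that leaf. Suppose instead that |Y| < q. We construct a distribution showing that the LP bound is at least s\*.

*The distribution.* Divide the pigeon groups into J parts, possibly empty, with at most q pigeons each. Greedy filling achieves this, because κ = o(q). By Lemma 4, extend Y to a safe set $Y_j$ of size at most 2q that covers the pigeons of part j. Each of those pigeons chooses its link in $Y_j$. It uses the recorded number if the link lies in Y, and a uniformly random number otherwise.

In each copy, each hole group draws j uniformly from {1,…,J}. It extends $Y_j$ to a safe set covering its own holes, and grants the links of that set at those holes. Lemma 4 applies because 2q + κ ≤ (r−1)/5. The result is a random regular graph 𝒢.

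*The graph agrees with the answers.* Every link of Y is chosen with its recorded number and granted in every copy. The links used by any one group, together with Y, are safe. A link or parent set refused during the walk was unsafe together with a subset of Y, or contradicted a recorded number. Hence 𝒢 does not use it.

*The graph satisfies the local rules.* Suppose 𝒢 violates a rule. Then two distinct links at the hole of that rule are requested or granted, and the two arcs of (P4) belong to these links. Each of the two links is safe together with Y. As they share a hole, neither lies in Y, and so Y covers none of their endpoints.

An arc question about either link would have added it to Y. A positive family answer at the head of either arc would have covered one of those endpoints. So both arcs are unmarked. Their heads differ, so the rule is not local. Thus 𝒢 always lies in the relaxation.

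*The rules hold in expectation.* Fix a copy. A link of Y is granted with probability 1. A chosen link outside Y is requested with probability 1/J and granted with probability at least 1/J. Other links are never requested. Therefore, for distinct links ℓ and ℓ′ at one hole,

$$\Pr(\ell\text{ requested})\le\Pr(\ell\text{ granted}),\qquad \Pr(\ell\text{ granted})+\Pr(\ell'\text{ granted})\le 1 .$$

It follows that the probabilities of the two halves of (R1), (R2) or (R3) sum to at least 1. By (P4), every rule has at least one true literal in expectation.

The LP bound at the leaf is thus at least s\* > OPT. This contradicts completeness and proves the claim.

*Counting leaves.* A leaf with matching Y can be reached only if Y ⊆ Λ. Suppose Y covers j holes of a block. Each must be the image of one of the at most five Λ₀-neighbours of its pigeon. This has probability at most

$$\frac{5^j}{D(D-1)\cdots(D-j+1)}\le\Big(\frac{5e}{D}\Big)^j .$$

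Blocks are independent and D > 5e, so each leaf is reached with probability at most $(5e/D)^q$. These probabilities sum to 1, which gives the result. □

**Proof of Theorem 1.** Lemma 1 and Theorem 2 give the upper bounds for the basic bound. A tree that is complete for the basic bound is also complete for the LP bound. For the lower bounds, apply Theorem 3 to a shape of the highest class in the language. Since r = Θ(nk), the three values of D give $2^{\Omega(nk)}$, $2^{\Omega(nk\log k)}$ and $2^{\Omega(nk\log n)}$. □

## 6. Conclusions

Under the assumptions of Section 2, the worst-case size of a B&B search with clauses over arcs is determined by the shapes of the clauses. In classes I–III, the exponent of the product bound of de Campos et al. (2009) can be reduced by an unbounded factor. In class IV it can be reduced by at most a constant factor, even with exact handling of acyclicity, LP bounds, an optimal incumbent and the best choice of questions. Two literals suffice to reach that class.

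The results are asymptotic, and the constants have not been optimized. The lower bounds do not cover nogood learning, merging of cases, or cutting planes derived from several non-local rules. Indeed, a solver that recognized the matching structure would dispose of our instances quickly. Whether the same four classes appear for these stronger methods is open. So is the classification when scores have unlimited precision or conclusions may not be omitted.
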